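# SHARED INPUTS AND THE MINIMAX RATE OF MULTI-TASK MULTI-KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task multi-kernel (MTMK) logistic regression has been proposed as a model of CLIP in which $T$ binary tasks jointly select a few of $M$ candidate kernels. Its theory gives each task an independent sample, whereas tasks derived from one batch share their inputs. We determine the minimax rate, up to constants, for every way of sharing inputs among tasks with $n$ labels each. The number of active kernels is fixed, the logits have bounded RKHS norm, and the worst case is taken over dictionaries with eigenvalue decay $j^{-1/s}$. The learner knows the input distribution, although this is unnecessary if every pattern of observed tasks occurs at least twice.

Under incoherence, a sup-norm condition and conditionally independent labels, the rate is $n^{-1/(1+s)}$ plus an explicit expansion parameter of the task–input graph. The lower bound comes from a cut in this graph, and the estimator weights its labels by a flow. On a common batch with sup-norm exponent $s$, an error of order $\min\{1,(\log M/n)^{1/s}\}$ remains however many tasks there are. If any one of the three conditions is removed, additional tasks on a common batch do not improve the minimax rate at all.

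## 1 INTRODUCTION

Contrastive Language-Image Pretraining (CLIP) [11] learns an embedding by comparing every image in a batch with every caption. The paper *CLIP as Multi-Task Multi-Kernel Learning* [1] turns these comparisons into $T$ logistic regression tasks whose logits use the same $d$ of $M$ kernels. For independent tasks and $\log M=o(\sqrt n)$, it states the average squared error bound

$$\frac{d}{n^{1/(1+s)}}\Big(1+\frac{\log M}{\sqrt T}\Big).\tag{1.1}$$

It concludes that many tasks make an exponentially large pool of kernels affordable.

How large can the pool be? The answer depends on a feature that the analysis in [1] leaves out. Tasks obtained from one batch of images have the same inputs. In medical records, each image may be annotated for a different subset of clinical codes. The $nT$ labels can therefore concern anywhere from $n$ to $nT$ distinct inputs. Further labels reduce noise, but they cannot distinguish kernels that agree on all the observed inputs.

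We show that the minimax rate for an arbitrary sampling design is

$$n^{-1/(1+s)}+\Phi_\alpha(\log M).$$

Here $\alpha$ is the exponent in the sup-norm condition, which equals $s$ in [1], and $\Phi_\alpha$ is the function of the design defined in (2.1). Throughout, $d$ is fixed. The hypotheses of [1, Theorem 6.1] also force $d$ to be bounded, as explained in Section 5. Our contributions are the following.

- We prove matching upper and lower bounds for all $n,T,M$ and all designs, with no logarithmic gap. We use the kernel assumptions of [1], conditionally independent labels and a known input distribution. The distribution need not be known when every pattern of observed tasks is repeated.

- For a common batch and $\alpha=s$, the rate of a learner who is told the active kernels is attainable in the worst case exactly when $\log M\lesssim\min\{Tn^{s/(1+s)},n^{1/(1+s)}\}$. This exceeds the range $\min\{\sqrt T,\sqrt n\}$ suggested by (1.1), but it stops growing with $T$.

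- We determine the rate when incoherence, the sup-norm condition or conditional independence is removed. All three removals give the same answer, a vertex expansion parameter.

- We give a design on which the $\ell_1$ estimator of [1], with its prescribed tuning, is inconsistent although the rate $n^{-1/(1+s)}$ is attainable.

### 1.1 RELATED LITERATURE

One line of work studies a single task. Koltchinskii and Yuan [6], Raskutti et al. [12] and Suzuki and Sugiyama [13] obtain rates that, for fixed $d$, have the form $n^{-1/(1+s)}+\log M/n$. Matching lower bounds appear in [12].

A second line studies shared supports. For linear regression with fixed designs satisfying a restricted eigenvalue condition, Lounici et al. [7] obtain the selection cost $\log M/(nT)$ and a nearly matching lower bound. The improvement of (1.1) that we obtain for disjoint samples is what these works predict. Obozinski et al. [9] study support recovery with a common Gaussian design, and Pentina and Ben-David [10] study kernel learning from independently sampled tasks. To our knowledge, neither the rate for arbitrary sharing nor the term $(\log M/n)^{1/s}$ has been determined before.

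The closest method is that of Wang et al. [15], who improve on Janson [5] by weighting overlapping examples with a fractional matching. They also use finite planes as examples. Our weights develop this idea. They depend on the pair of models being compared, they constrain label noise and input noise separately, and their dual gives a matching lower bound. Selection by pairwise tests follows Birgé [4] and Baraud et al. [2].

### 1.2 NOTATION

We write $[N]=\{1,\dots,N\}$, $\sigma(u)=1/(1+e^{-u})$ and $r_n=n^{-1/(1+s)}$. The norm $\|\cdot\|$ is that of $L_2(\Pi)$, where $\Pi$ is the input distribution. For $z\in\mathbb R^T$, let $\bar z=T^{-1}\sum_tz_t$. Products and powers of vectors are taken coordinatewise. Constants, including those in $\lesssim$ and $\asymp$, depend only on the parameters $d,R,s,\alpha,c_1,c_2,\kappa$ of Section 5. We assume $M\ge\max\{d,2\}$.

## 2 SHARED INPUTS AS A BIPARTITE DESIGN

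A *design* consists of fixed sets $B_1,\dots,B_T$ of size $n$ with union $[N]$. Task $t$ has labels on the inputs in $B_t$. Let $O_i=\{t:i\in B_t\}$ be the set of tasks observed at input $i$, and let $B_S=\bigcup_{t\in S}B_t$. We call the design *repeated* if for each $i$ there is an $i'\ne i$ with $O_{i'}=O_i$.

For $\alpha\in(0,1]$, put $\beta=(1-\alpha)/\alpha$ and define

$$\Gamma(z)=\sum_{i=1}^N\min\Big\{1,\sum_{t\in O_i}z_t\Big\},\qquad
\Phi_\alpha(L)=\sup\big\{q\bar z:\ 0<q\le1,\ z\in[0,q^\beta]^T,\ q\,\Gamma(z)\le L\big\}.\tag{2.1}$$

We call a pair $(q,z)$ satisfying these constraints *feasible*.

To interpret (2.1), suppose that the candidate models differ on a region of probability $q$, by about $\sqrt{z_t}$ in task $t$. Confusing them costs $q\bar z$. The sup-norm condition limits $z_t$ to $q^\beta$. An input in the region supplies information of order $\sum_{t\in O_i}z_t$, but in the worst case no more than one bit. The total information is thus $q\Gamma(z)$, and identifying a kernel requires $L=\log M$.

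We also use the simpler quantity

$$\Psi(L)=\max_{\emptyset\ne S\subseteq[T]}\frac{|S|}{T}\min\Big\{1,\frac{L}{|B_S|}\Big\}.$$

## 3 MULTI-TASK MULTI-KERNEL LOGISTIC REGRESSION ON A DESIGN

We observe independent records $(X_i,(Y_{ti})_{t\in O_i})$ for $i\in[N]$, where $X_i\sim\Pi$, $Y_{ti}\in\{0,1\}$ and

$$\mathbb P(Y_{ti}=1\mid X_i)=p_t^*(X_i)=\sigma(f_t^*(X_i)).$$

Let $\mathcal H_1,\dots,\mathcal H_M$ be the RKHSs of the candidate kernels $k_1,\dots,k_M$. A *support* is a set $J\subseteq[M]$ of size $d$, and its model is

$$\mathcal F_J=\Big\{\sum_{m\in J}f_m:\ \sum_{m\in J}\|f_m\|_{\mathcal H_m}\le R\Big\}.$$

As in [1], errors are averaged over tasks. The risk is

$$\mathcal R(\widehat f)=\mathbb E\,\frac1T\sum_{t=1}^T\|\widehat f_t-f_t^*\|^2.$$

## 4 METHOD

The estimator has two parameters, $\rho$ and $a$, whose values are given in Section B. For $V\subseteq[N]$ and $z\in(0,1]^T$, nonnegative weights $w_{ti}$ supported on $i\in B_t\cap V$ are called *$(V,z)$-admissible* if

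$$W_t:=\sum_iw_{ti}\le1,\qquad w_{ti}\le a,\qquad \sum_{t\in O_i}w_{ti}z_t\le a\qquad\text{for all }t,i.\tag{4.1}$$

The second constraint controls the noise of each label. The third controls the influence of each input. For $v\in(0,1]^T$, let $F_V(v)$ be the maximum of $\sum_tW_tv_t$ over $(V,v^{1-\alpha})$-admissible weights.

Assign the inputs independently and uniformly to three folds $P_1,P_2,P_3$, and put $V_j=[N]\setminus P_j$. For each $j$, perform the following steps.

1. For every support $J$ and task $t$, minimize the logistic loss over $\mathcal F_J$ on $B_t\cap P_j$. Call the minimizer $f_t^J$, and put $p_t^J=\sigma(f_t^J)$.

2. For every unordered pair of supports $J,J'$, put $v_t=\max\{\rho,\|p_t^J-p_t^{J'}\|^2\}$. Take weights attaining $F_{V_j}(v)$ and define the antisymmetric statistic
$$\Lambda(J,J')=\sum_{t,i}w_{ti}\Big[(Y_{ti}-p_t^J(X_i))^2-(Y_{ti}-p_t^{J'}(X_i))^2\Big].$$

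3. Select a support $\widehat J$ minimizing $\max_{J'}\Lambda(J,J')$, and keep the functions $f_t^{\widehat J}$.

The estimate $\widehat f_t$ is the pointwise median of the three functions kept for task $t$. The procedure uses $O(TM^d)$ convex fits and $O(M^{2d})$ linear programs. It uses $\Pi$ only to compute the distances in Step 2.

## 5 ASSUMPTIONS

**Assumption 5.1** (Boundedness). The spaces $\mathcal H_m$ are separable and $k_m(x,x)\le1$. There is a support $J^*$ with $f_t^*\in\mathcal F_{J^*}$ for all $t$.

These are the Bounded Kernel and Union Bound Assumptions of [1]. They bound every function in $\mathcal F_J$ by $R$. Theorem 6.1 of [1] also requires each active component to have RKHS norm at least $c$, which forces $d\le R/c$. We do not need that requirement.

**Assumption 5.2** (Spectral Decay). For some $s\in(0,1)$, the $j$th eigenvalue of each $k_m$ in $L_2(\Pi)$ is at most $c_1j^{-1/s}$.

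**Assumption 5.3** (Sup-norm). For some $\alpha\in[s,1]$, every $f\in\mathcal H_m$ satisfies $\|f\|_\infty\le c_2\|f\|^{1-\alpha}\|f\|_{\mathcal H_m}^{\alpha}$.

**Assumption 5.4** (Incoherence). For some $\kappa\in(0,1]$, we have $\|\sum_{m\in I}f_m\|^2\ge\kappa\sum_{m\in I}\|f_m\|^2$ whenever $|I|\le2d$ and $f_m\in\mathcal H_m$.

This holds if the incoherence condition of [1] holds uniformly over supports. Remark B.4 treats the case in which that condition holds only for $J^*$.

**Assumption 5.5** (Conditional Independence). Given $X_i$, the labels $(Y_{ti})_{t\in O_i}$ are independent.

This is automatic for disjoint samples. It fails for one-vs-rest labels on a shared input. The upper bound in Theorem 6.2 allows such labels, but we claim no lower bound for that particular dependence.

## 6 MAIN RESULT

**Theorem 6.1.**

(a) Under Assumptions 5.1–5.5, for every design, the estimator of Section 4 satisfies
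$$\mathcal R(\widehat f)\lesssim r_n+\Phi_\alpha(\log M).$$
For repeated designs, a variant that does not use $\Pi$ satisfies the same bound.

(b) There are a distribution $\Pi$ and kernels $k_1,k_2,\dots$ with mutually orthogonal RKHSs in $L_2(\Pi)$ for which the following holds. For all $n,T,M$, every design and every estimator, some instance satisfying Assumptions 5.1–5.5 has
$$\mathcal R(\widehat f)\gtrsim r_n+\Phi_\alpha(\log M).$$

In (b) the learner knows $\Pi$, so unlabeled data cannot remove the second term. The next theorem gives the price of each of the last three assumptions.

**Theorem 6.2.** Under Assumptions 5.1 and 5.2 alone, the estimator of Section 4 with $\alpha=1$ satisfies
$$\mathcal R(\widehat f)\lesssim r_n+\Psi(\log M).$$
Conversely, set $\alpha=s$ and delete any one of Assumptions 5.3–5.5. For all $n,T,M$ and every design, there are a dictionary and a distribution $\Pi$ whose minimax risk under the remaining assumptions is $\gtrsim r_n+\Psi(\log M)$.

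For a common batch, $\Psi(\log M)=\min\{1,\log M/n\}$ for every $T$, which is the single-task selection cost. For example, take $T\ge n$ and $\log M\asymp n^\gamma$ with $s/(1+s)<\gamma<1/2$. Then (1.1) has order $r_n$, while the rate in Theorem 6.2 is the polynomially larger $n^{\gamma-1}$. Hence (1.1) cannot be extended to a common batch with any of the three assumptions deleted, even within the range of $M$ considered in [1].

The upper bounds are proved in Sections B and C, and the lower bounds in Section D.

## 7 EXAMPLES

### 7.1 FIVE DESIGNS

**Corollary 7.1.** For each design below, $\Phi_\alpha(L)$ has the order of the minimum of $1$ and the listed expression.

| Design | Expression |
|---|---|
| Disjoint samples | $L/(nT)$ |
| One common batch | $L/(nT)+(L/n)^{1/\alpha}$ |
| $n-n_0$ common inputs and $n_0$ private inputs per task, $1\le n_0\le n/2$ | $\min\{L/(n_0T),\ L/(nT)+(L/n)^{1/\alpha}\}$ |
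| $g$ disjoint batches, each shared by $T/g$ tasks | $L/(nT)+\frac{L}{ng}\min\{1,L/n\}^{\beta}$ |
| The $T=n^2$ nonvertical lines of $\mathbb F_n^2$, $n$ prime | $L/n^3+(L/n^2)^{1/\alpha}$ |

Take $\alpha=s$ and let $n\to\infty$. For disjoint samples, the minimax risk is $O(r_n)$ exactly when $\log M\lesssim Tn^{s/(1+s)}$. A common batch imposes the further condition $\log M\lesssim n^{1/(1+s)}$.

Counting inputs and labels does not determine the rate. With $g=n$ and $T=n^2$, the last two designs both have $n^2$ inputs, $n$ labels per task and $n$ labels per input. Disjoint batches attain $r_n$ only up to $\log M\asymp n^{1+s/(1+s)}$. Lines attain it up to $\log M\asymp n^{1+1/(1+s)}$.

### 7.2 THE UNWEIGHTED ESTIMATOR

Two private inputs per task restore the rate $r_n$ for any $M$, once $T\ge n^{1/(1+s)}\log M$. This design is repeated, so $\Pi$ need not be known. The $\ell_1$ estimator of [1] fails to use those inputs. With the normalization of [1, (B.2)], it minimizes

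$$\frac1n\sum_t\sum_{i\in B_t}\mathrm{loss}\big(Y_{ti},f_t(X_i)\big)+\lambda_1\sum_m\Big(\sum_t\|f_{mt}\|_n^2\Big)^{1/2}+\lambda_2\sum_m\Big(\sum_t\|f_{mt}\|_{\mathcal H_m}^2\Big)^{1/2}\tag{7.1}$$

subject to an upper bound on each $\sum_m\|f_{mt}\|_{\mathcal H_m}$. Here $f_t=\sum_mf_{mt}$, the loss is logistic, and $\|f_{mt}\|_n$ is the empirical norm on $B_t$.

**Proposition 7.2.** Consider the third design with $n_0=2$ and $n\ge4$. There is an instance satisfying Assumptions 5.1–5.5 with $\alpha=s$ on which, for all $\lambda_1\ge0$ and $\lambda_2>4\sqrt T/n$, every minimizer of (7.1) has risk $\gtrsim\min\{1,(\log M/n)^{1/s}\}$.

The tuning in [1] has $\lambda_2\gtrsim\sqrt T\,r_n$, so it meets this condition for large $n$. With $\log M\asymp n$ and $T=n^2$, that estimator is inconsistent, while the minimax risk has order $r_n$.

## 8 CONCLUSION

For a fixed number of active kernels, the worst-case cost of kernel selection is determined by the expansion of the task–input graph. We leave open the sharp dependence on a growing $d$, and whether $\Pi$ must be known for designs that are not repeated.

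## REFERENCES

[1] *CLIP as multi-task multi-kernel learning.* Manuscript.

[2] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

[3] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[4] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[5] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 2004.

[6] V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 2010.

[7] K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.

[8] S. Mendelson. Geometric parameters of kernel machines. *COLT*, 2002.

[9] G. Obozinski, M. Wainwright and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.

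[10] A. Pentina and S. Ben-David. Multi-task and lifelong learning of kernels. *ALT*, 2015.

[11] A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

[12] G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

[13] T. Suzuki and M. Sugiyama. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.*, 2013.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[15] Y. Wang, Z.-C. Guo and J. Ramon. Learning from networked examples. arXiv:1405.2600.

## A PROPERTIES OF THE SELECTION COST

**Lemma A.1.** The function $\Phi_\alpha$ is nondecreasing. For $A\ge1$ and $L>0$,

$$\Phi_\alpha(AL)\le A^{1/\alpha}\Phi_\alpha(L),\qquad \Phi_\alpha(L)\le L/n,\qquad \Psi(L)\le\Phi_1(L)\le2\Psi(L).$$

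*Proof.* Monotonicity is immediate. If $(q,z)$ is feasible for $AL$, then $(q/A,A^{-\beta}z)$ is feasible for $L$. Since $1+\beta=1/\alpha$, the first inequality follows. For $0\le y\le T$ we have $\min\{1,y\}\ge y/T$. Thus $\Gamma(z)\ge n\bar z$, which gives the second.

Taking $z=\mathbf 1_S$ and $q=\min\{1,L/|B_S|\}$ shows $\Psi\le\Phi_1$. Conversely, every $S$ satisfies $|S|/T\le\Psi(L)(1+|B_S|/L)$. For feasible $(q,z)$, put $S_u=\{t:z_t>u\}$. Then

$$\Gamma(z)\ge\sum_i\max_{t\in O_i}z_t=\int_0^1|B_{S_u}|\,du,$$

and so

$$q\bar z=q\int_0^1\frac{|S_u|}{T}\,du\le\Psi(L)\Big(q+\frac{q\Gamma(z)}L\Big)\le2\Psi(L).\qquad\square$$

## B PROOF OF THE UPPER BOUNDS

Let $f\in\mathcal F_J$ and $f'\in\mathcal F_{J'}$. Their difference has at most $2d$ components. Each has RKHS norm at most $2R$ and, by Assumption 5.4, $L_2$ norm at most $\kappa^{-1/2}\|f-f'\|$. Apply Assumption 5.3 to each component. Since $\sigma$ is bi-Lipschitz on $[-R,R]$, there is a constant $K\ge1$ such that

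$$\|\sigma(f)-\sigma(f')\|_\infty^2\le K\|\sigma(f)-\sigma(f')\|^{2(1-\alpha)}.\tag{B.1}$$

This is our only use of Assumptions 5.3 and 5.4. For $\alpha=1$, (B.1) holds with $K=1$ without them.

We use the following consequence of [3, Corollary 5.3] and the kernel complexity bound of [8], which is restated in [3, Theorem 6.5].

**Proposition B.1.** Under Assumptions 5.1 and 5.2, let $f$ minimize the logistic loss over $\mathcal F_{J^*}$ on $n'$ independent examples of task $t$. For $x>0$, with probability at least $1-e^{-x}$,
$$\|f-f_t^*\|^2\lesssim r_{n'}+x/n'.$$

To check the hypotheses of those results, note that $\mathcal F_{J^*}$ is convex and bounded, the loss is $1$-Lipschitz, and the excess loss is $\gtrsim\|f-f_t^*\|^2$. The class lies in the ball of radius $R$ for the kernel $\sum_{m\in J^*}k_m$, whose eigenvalues are $O(j^{-1/s})$ by Weyl's inequality. Its local Rademacher complexity at squared radius $r$ is therefore

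$$\lesssim\Big(\frac1{n'}\sum_j\min\{r,j^{-1/s}\}\Big)^{1/2}\lesssim (r^{1-s}/n')^{1/2},$$

and this bound has a fixed point of order $r_{n'}$.

Set $\rho=C_0r_n$ for a sufficiently large constant $C_0$. We may assume $\rho\le1$. Otherwise $n$ is bounded, we take $\rho=1$, and the trivial risk bound $4R^2$ suffices. Put

$$x_0=\log(nM^d),\quad A=500K,\quad L=Ax_0,\quad \varepsilon=\Phi_\alpha(L)+A\rho,\quad a=2T\varepsilon/L.\tag{B.2}$$

Since $L\le2Ad\max\{\log n,\log M\}$, Lemma A.1 gives

$$\varepsilon\lesssim\Phi_\alpha(\log M)+\frac{\log n}{n}+r_n\lesssim\Phi_\alpha(\log M)+r_n.\tag{B.3}$$

Call task $t$ *bad* for a fold if $\|p_t^{J^*}-p_t^*\|^2>\rho$, and *good* otherwise. A task has fewer than $n/6$ inputs in a given fold with probability at most $e^{-n/24}$. Proposition B.1 with $x=n^{s/(1+s)}$ then shows that it is bad with probability $O(n^{-2})$. By Markov's inequality, with probability $1-O(1/n)$ each fold has at most $T\rho$ bad tasks.

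The next two lemmas are proved in Section C.

**Lemma B.2** (Comparison). Condition on the split and on the data of a training set with at most $T\rho$ bad tasks. Let $V$ be the remaining inputs. Fix $J$, and put $D_t=p_t^{J^*}-p_t^J$ and $v_t=\max\{\rho,\|D_t\|^2\}$. Let $w$ be fixed $(V,z)$-admissible weights, where

$$z_t\ge\max\{\rho^{1-\alpha},\|D_t\|_\infty^2/K\}.$$

Suppose that Assumption 5.5 holds or that $\alpha=1$. Then, with conditional probability at least $1-e^{-x}$,

$$\Lambda(J,J^*)\ge\frac18\sum_tW_tv_t-6T\rho-2Kax.$$

For $V\subseteq[N]$, define $\Gamma_V$ and $\Phi_\alpha^V$ as in (2.1), summing only over $i\in V$.

**Lemma B.3** (Flow). Suppose that $\varepsilon\ge\Phi_\alpha^V(L)$ and $a=2T\varepsilon/L>0$. For every $z\in(0,1]^T$, there are $(V,z)$-admissible weights satisfying at least one of the following:

(i) $\sum_t(1-W_t)z_t\le T\varepsilon$;

(ii) $\sum_tW_tv_t\ge T\varepsilon$ for every $v\in(0,1]^T$ with $v^{1-\alpha}\ge z$.

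*Proof of Theorem 6.1(a).*

**(One fold.)** By (B.1), the choice $z=v^{1-\alpha}$ meets the condition of Lemma B.2. By (B.2),

$$\tau:=6T\rho+2Kax_0\le\frac{(6+4K)T\varepsilon}{A}\le\frac{T\varepsilon}{50}.$$

Apply Lemma B.2 with $x=x_0$ and take a union bound over supports and folds. With probability $1-O(1/n)$, every fold has at most $T\rho$ bad tasks and satisfies

$$\Lambda(J,J^*)\ge\frac18\sum_tW_tv_t-\tau\qquad\text{for all }J.$$

We work on this event. Antisymmetry gives $\max_J\Lambda(J^*,J)\le\tau$, so the selection rule gives $\Lambda(\widehat J,J^*)\le\tau$. For the pair $\widehat J,J^*$, it follows that

$$\sum_tW_tv_t\le16\tau<T\varepsilon/3.\tag{B.4}$$

Writing $v^{(j)}$ for the vector of this pair in fold $j$, we have $F_{V_j}(v^{(j)})<T\varepsilon/3$.

**(Combining the folds.)** Now let $v_t$ be the median of $v_t^{(1)},v_t^{(2)},v_t^{(3)}$. Take the weights $w$ of Lemma B.3 for $V=[N]$ and $z=v^{1-\alpha}$.

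At least two folds have $v_t^{(j)}\ge v_t$, and each input lies in only one fold. We can therefore assign each pair $(t,i)$ to an index $j$ with $i\in V_j$ and $v_t^{(j)}\ge v_t$. For that index put

$$w_{ti}^{(j)}=w_{ti}\big(v_t/v_t^{(j)}\big)^{1-\alpha},$$

and give the pair weight zero for the other two indices. The weights $w^{(j)}$ are $(V_j,(v^{(j)})^{1-\alpha})$-admissible. Each assigned pair satisfies $w_{ti}^{(j)}v_t^{(j)}\ge w_{ti}v_t$. Hence

$$\sum_tW_tv_t\le\sum_{j=1}^3F_{V_j}(v^{(j)})<T\varepsilon.$$

This excludes alternative (ii). Since $v_t\le z_t$, alternative (i) gives $\sum_tv_t\le2T\varepsilon$.

If task $t$ is good for all three folds, then two of its three fitted probability functions have squared error at most $2v_t+2\rho\le4v_t$. The median of three numbers lies between any two of them, so $\|\sigma(\widehat f_t)-p_t^*\|^2\le8v_t$. Consequently,

$$\frac1T\sum_t\|\sigma(\widehat f_t)-p_t^*\|^2\le16\varepsilon+3\rho.$$

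All logits lie in $[-R,R]$, so the same bound holds for them up to a constant. The exceptional event contributes $O(1/n)$ to the risk. Now (B.3) proves the claim.

**(Repeated designs.)** Split each group of inputs with the same $O_i$ into a training part and a validation part, each containing at least a third of the group. Every task then has at least $n/3$ training inputs. The validation set $V$ satisfies $\Gamma_V\ge\Gamma/3$, so $\Phi_\alpha^V(L)\le\Phi_\alpha(3L)$.

Use this single split, and set $\varepsilon=\Phi_\alpha(3L)+A\rho$ in (B.2). For each pair of supports, take the weights of Lemma B.3 for

$$z_t=\max\{\rho^{1-\alpha},\|p_t^J-p_t^{J'}\|_\infty^2/K\}.$$

Select $\widehat J$ as before and output $f_t^{\widehat J}$. No step uses $\Pi$.

The proof of (B.4) is unchanged. For the pair $\widehat J,J^*$, we have $z_t\le v_t^{1-\alpha}$ by (B.1), and also $v_t\le Kz_t$. Thus (B.4) excludes (ii), and (i) gives $\sum_tv_t\le(1+K)T\varepsilon$. Each good task has $\|p_t^{\widehat J}-p_t^*\|^2\le4v_t$, and we conclude as above. $\square$

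*Proof of the upper bound in Theorem 6.2.* For $\alpha=1$, the preceding proof uses none of Assumptions 5.3–5.5. Lemma A.1 gives $\Phi_1\le2\Psi$. $\square$

**Remark B.4.** The incoherence condition of [1] for a support $J$ gives $\|\sum_{m\le M}f_m\|^2\ge\kappa\sum_{m\in J}\|f_m\|^2$; see [1, Lemma A.1]. Suppose that this is assumed only for $J^*$. A learner who knows $\Pi$ and $\kappa$ can discard the supports that violate it. Inequality (B.1) holds for all remaining pairs, so the upper bound is unchanged.

## C PROOF OF LEMMA B.2 AND LEMMA B.3

*Proof of Lemma B.2.* Put $e_t=p_t^*-p_t^{J^*}$ and $\eta_{ti}=Y_{ti}-p_t^*(X_i)$. Evaluated at $X_i$, the bracket in $\Lambda(J,J^*)$ equals

$$D_t^2+2D_t(e_t+\eta_{ti})\ge\tfrac12D_t^2-2e_t^2+2D_t\eta_{ti}.$$

The bracket also lies in $[-1,1]$, so the bad tasks contribute at least $-T\rho$. With sums over good $t\in O_i$, define

$$U_i=\sum w_{ti}D_t(X_i)^2,\qquad E_i=\sum w_{ti}e_t(X_i)^2,\qquad Z_i=2\sum w_{ti}D_t(X_i)\eta_{ti}.$$

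For a good task, (B.1) gives $\|e_t\|_\infty^2\le K\rho^{1-\alpha}\le Kz_t$. The third constraint in (4.1) therefore gives $U_i,E_i\le Ka$.

Let $\lambda=1/(2Ka)$. We claim that

$$\mathbb E[e^{-\lambda Z_i}\mid X_i]\le e^{\lambda^2aU_i/2}\le e^{\lambda U_i/4}.\tag{C.1}$$

Under Assumption 5.5, apply Hoeffding's lemma to each term and use $\sum w_{ti}^2D_t^2\le aU_i$. If instead $\alpha=1$, then $z_t=1$ and $\sum_tw_{ti}\le a$. Given $X_i$, the centered variable $Z_i$ lies in an interval of length $2\sum w_{ti}|D_t|\le2\sqrt{aU_i}$. Hoeffding's lemma again gives (C.1).

For $y,y'\in[0,1]$ we have $e^{y'-y}\le1-y/2+2y'$. Taking $y=\lambda U_i/4$ and $y'=2\lambda E_i$, we obtain

$$\mathbb E\,e^{-\lambda(U_i/2-2E_i+Z_i)}\le\mathbb E\,e^{-\lambda U_i/4+2\lambda E_i}\le\exp\Big(-\frac\lambda8\mathbb EU_i+4\lambda\,\mathbb EE_i\Big).$$

The records in $V$ are independent. Moreover,

$$\sum_i\mathbb EE_i\le T\rho,\qquad \sum_i\mathbb EU_i=\sum_{t\text{ good}}W_t\|D_t\|^2\ge\sum_tW_tv_t-2T\rho.$$

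By Markov's inequality, with probability at least $1-e^{-x}$ the good tasks contribute at least $\frac18\sum_tW_tv_t-\frac{17}4T\rho-x/\lambda$. Adding the bad tasks proves the lemma. $\square$

*Proof of Lemma B.3.* Form a network with three kinds of edges:

- from the source to task $t$, with capacity $z_t$;
- from task $t$ to input $i\in B_t\cap V$, with capacity $az_t$;
- from input $i$ to the sink, with capacity $a$.

Take a maximum flow and write its value on the edge $(t,i)$ as $w_{ti}z_t$. The capacities are exactly the constraints (4.1).

Let $S$ be the set of tasks on the source side of a minimum cut. Each input lies on whichever side is cheaper, so the cut has capacity $\sum_{t\notin S}z_t+a\Gamma_V(z\mathbf 1_S)$. By the max-flow min-cut theorem, the flow has this value and saturates the cut edges. Hence

$$W_t=1\quad(t\notin S),\qquad \sum_{t\in S}W_tz_t=a\,\Gamma_V(z\mathbf 1_S).\tag{C.2}$$

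If $\Gamma_V(z\mathbf 1_S)\le L$, then $(1,z\mathbf 1_S)$ is feasible for $\Phi_\alpha^V(L)$. Thus $\sum_{t\in S}z_t\le T\varepsilon$, and (i) holds.

Otherwise, put $q=L/\Gamma_V(z\mathbf 1_S)<1$ and $S_0=\{t\in S:z_t\le q^\beta\}$. The pair $(q,z\mathbf 1_{S_0})$ is feasible, so $q\sum_{t\in S_0}z_t\le T\varepsilon$. On the other hand, (C.2) gives $q\sum_{t\in S}W_tz_t=aL=2T\varepsilon$. Subtracting, we get

$$q\sum_{t\in S\setminus S_0}W_tz_t\ge T\varepsilon.$$

In particular $S_0\ne S$, which forces $\alpha<1$. If $t\in S\setminus S_0$ and $v_t^{1-\alpha}\ge z_t$, then $v_t\ge z_t^{1+1/\beta}\ge qz_t$. This proves (ii). $\square$

## D PROOF OF THE LOWER BOUNDS

We use Assouad's lemma and Fano's inequality [14, Chapter 2], the latter in the following form. Suppose that $M\ge16$ hypotheses have data laws satisfying $\mathrm{KL}(\mathbb P_m\|\mathbb Q)\le\frac12\log M$ for one law $\mathbb Q$. Then every test errs with average probability at least $1/4$. If the hypotheses have pairwise task-averaged squared distance at least $\delta^2$, the minimax risk is therefore at least $\delta^2/16$.

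We also use the fact that Bernoulli laws with logits $y,y'$ have divergence at most $(y-y')^2/8$.

*Proof of Theorem 6.1(b).*

**(The dictionary.)** Let $X=(u,(\xi_m)_{m\ge1},(\zeta_j)_{j\ge1})$ have independent coordinates, with $u$ uniform on $(0,1)$ and the others uniform signs. Put $\Delta_\ell=[2^{-\ell},2^{1-\ell})$ for $\ell\ge1$. For a small constant $\theta\in(0,1]$, let $\mathcal H_m$ consist of the functions $f=\theta\xi_mg$, where

$$g=\sum_{\ell\ge1}b_\ell2^{-\beta\ell/2}\mathbf 1_{\Delta_\ell}(u)+\sum_{j\ge1}b_j'j^{-1/(2s)}\zeta_j,\qquad \|f\|_{\mathcal H_m}^2=\sum_\ell b_\ell^2+\sum_j(b_j')^2.$$

These spaces are mutually orthogonal, so Assumption 5.4 holds. The kernels are bounded by $\theta^2(1+\sum_jj^{-1/s})$. Their eigenvalues are the numbers $\theta^22^{-\ell/\alpha}$ and $\theta^2j^{-1/s}$, so the $j$th largest is $O(\theta^2j^{-1/s})$.

To verify Assumption 5.3, let $\|f\|_{\mathcal H_m}=1$ and $\delta=\|g\|\le1$. We have

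$$|b_\ell|\le\min\{1,2^{\ell/(2\alpha)}\delta\}\le2^{\beta\ell/2}\delta^{1-\alpha}.$$

The intervals are disjoint, so the first sum in $g$ is bounded by $\delta^{1-\alpha}$. Split the second sum at $j_0=\lceil\delta^{-2s}\rceil$. By Cauchy–Schwarz, it is bounded by

$$\sqrt{j_0}\,\delta+\Big(\sum_{j>j_0}j^{-1/s}\Big)^{1/2}\lesssim\delta^{1-s}\le\delta^{1-\alpha}.$$

Hence $\|f\|_\infty\le C_s\theta^\alpha\|f\|^{1-\alpha}$, where $C_s$ depends only on $s$. All the kernel assumptions hold once $\theta$ is small. Below, $c_0\in(0,1]$ is a sufficiently small constant and the labels are conditionally independent.

**(The estimation term.)** Let $D=\lceil n^{s/(1+s)}\rceil$ and consider

$$f_t=c_0n^{-1/2}\xi_1\sum_{j\le D}\omega_{tj}\zeta_j,\qquad\omega_{tj}\in\{-1,1\}.$$

Then $\|f_t\|_{\mathcal H_1}^2\le c_0^2D^{1+1/s}/(\theta^2n)\le R^2$. Flipping one sign affects only the $n$ labels of one task and gives divergence at most $c_0^2/2$. Assouad's lemma yields risk $\gtrsim D/n\ge r_n$.

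**(The selection term.)** If $M<16$, Lemma A.1 gives $\Phi_\alpha(\log M)\lesssim r_n$, and we are done. Otherwise let $(q,z)$ be feasible for $L=\log M$, and choose $\ell$ with $q/4<2^{-\ell}\le q/2$. For $m\in[M]$, put

$$f_t^{(m)}=c_0\sqrt{z_t}\,\xi_m\mathbf 1_{\Delta_\ell}(u).$$

Since $z_t\le q^\beta$, its RKHS norm is at most $c_02^\beta/\theta\le R$. Distinct hypotheses have task-averaged squared distance $2c_0^22^{-\ell}\bar z\ge c_0^2q\bar z/2$.

At an input $i$ with $u\notin\Delta_\ell$, the law of the labels does not depend on $m$. If $u\in\Delta_\ell$, it is one of two laws $Q_i^+,Q_i^-$, according to the sign $\xi_m$. Let $\mathbb Q$ be the data law that uses the mixture $Q_i=(Q_i^++Q_i^-)/2$ in this case. By the bound $Q_i^\pm\le2Q_i$ and convexity,

$$\mathrm{KL}(Q_i^\pm\|Q_i)\le\min\Big\{\log2,\ \tfrac12\mathrm{KL}(Q_i^\pm\|Q_i^\mp)\Big\}\le\min\Big\{1,\sum_{t\in O_i}z_t\Big\}.\tag{D.1}$$

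Thus $\mathrm{KL}(\mathbb P_m\|\mathbb Q)\le2^{-\ell}\Gamma(z)\le\frac12\log M$, and Fano's inequality gives risk $\gtrsim q\bar z$. Take the supremum over $(q,z)$ and combine the two terms. $\square$

**Remark D.1.** The lower bound persists under the additional requirement of [1] that all $d$ active components have RKHS norm at least $c$, provided $dc\le R/2$. Use the construction with radius $R/2$, and extend each hypothesis's active index to a support. For each $m$ in that support, add $c\theta j^{-1/(2s)}\xi_m\zeta_j$ to every logit. For $j>D$, this enforces the requirement. As $j\to\infty$, the finitely many logits converge uniformly to the original ones, and the data laws converge in total variation. The testing bounds therefore persist.

*Proof of the lower bounds in Theorem 6.2.* The term $r_n$ follows from Theorem 6.1(b), and we may assume $M\ge16$. Let $S$ attain $\Psi(\log M)$ and put $q=\min\{1,\log M/|B_S|\}$.

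**(Without the sup-norm condition.)** Apply Theorem 6.1(b) with $\alpha=1$, and use $\Phi_1\ge\Psi$.

**(Without incoherence.)** Choose $\ell$ as above and put $\psi_m=1+\xi_m\mathbf 1_{\Delta_\ell}(u)$. Use the rank-one kernels $\theta^2\psi_m(x)\psi_m(x')$. Since $1\le\|\psi_m\|\le\|\psi_m\|_\infty\le2$, they satisfy the kernel conditions in Assumptions 5.1–5.3 with $\alpha=s$ for small $\theta$. Let $f_t^{(m)}=c_0\psi_m$ for $t\in S$, and let the other logits be zero. The differences between hypotheses are the same as before with $z=\mathbf 1_S$, and (D.1) still holds. Fano's inequality gives risk $\gtrsim q|S|/T=\Psi(\log M)$.

**(Without conditional independence.)** Use the dictionary of Theorem 6.1(b) with $\alpha=s$. Let $f_t^{(m)}=c_0\sqrt q\,\xi_m\mathbf 1_{\Delta_1}(u)$ for $t\in S$, and let the other logits be zero. At each input, give all observed tasks in $S$ the same label, and give the other tasks independent fair labels. Each input in $B_S$ carries one informative label, so the same mixture construction gives $\mathrm{KL}(\mathbb P_m\|\mathbb Q)\le q|B_S|/2\le\frac12\log M$. The squared separation is $c_0^2q|S|/T$, and Fano's inequality finishes the proof. $\square$

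## E PROOF OF COROLLARY 7.1

Every design has $\Gamma(z)\le\min\{nT\bar z,N\}$. First take $q=1$ and $z_t=\min\{1,L/(nT)\}$. Then take $q=\min\{1,L/N\}$ and $z_t=q^\beta$. These two choices give

$$\Phi_\alpha(L)\gtrsim\min\{1,\ L/(nT)+(L/N)^{1/\alpha}\}.\tag{E.1}$$

Conversely, suppose that $\Gamma(z)\gtrsim\min\{nT\bar z,N_0\}$ on $[0,1]^T$. A feasible pair then has $q\bar z\lesssim L/(nT)$ or $q\lesssim L/N_0$. Since $q\bar z\le q^{1/\alpha}\le1$,

$$\Phi_\alpha(L)\lesssim\min\{1,\ L/(nT)+(L/N_0)^{1/\alpha}\}.\tag{E.2}$$

**(Disjoint samples and a common batch.)** Here $\Gamma(z)$ equals $nT\bar z$ and $\min\{nT\bar z,n\}$, respectively. Both entries follow.

**(Private inputs.)** Here $\Gamma(z)=(n-n_0)\min\{1,T\bar z\}+n_0T\bar z$. This gives $\Phi_\alpha(L)\le L/(n_0T)$, as well as (E.2) with $N_0=n$. For the lower bound, let $y=\min\{1,L/(n_0T),(L/n)^{1/\alpha}\}$, $q=y^\alpha$ and $z_t=q^\beta$. Then $q\Gamma(z)\le qn+n_0Ty\le2L$, so $\Phi_\alpha(2L)\ge y$. Combine this with Lemma A.1 and (E.1).

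**(Disjoint batches.)** For a feasible pair, the groups of tasks whose total $z$-mass is at most $1$ contribute at most $L/(nT)$ to $q\bar z$. If there are $h\ge1$ other groups, then $qhn\le L$. These groups contribute at most

$$\frac hg\,q^{1+\beta}\le\frac{L}{ng}\min\{1,L/n\}^\beta.$$

For the lower bound, take $q=\min\{1,L/n\}$. Let $z_t=q^\beta$ on $\min\{g,\lceil L/n\rceil\}$ groups and $z_t=0$ elsewhere. This pair is feasible for $2L$, and its value is at least the minimum of $1$ and the right-hand side above. Apply Lemma A.1 and (E.1).

**(Lines.)** Put $y_i=\sum_{t\in O_i}z_t$ and $Z=T\bar z$. Two lines share at most one point, so $\sum_iy_i=nZ$ and $\sum_iy_i^2\le nZ+Z^2$. For $Z>0$, Cauchy–Schwarz gives

$$\Gamma(z)\ge\sum_i\frac{y_i}{1+y_i}\ge\frac{n^2Z}{2n+Z}\ge\frac14\min\{nZ,n^2\}.$$

Thus (E.1) and (E.2) match with $N=N_0=n^2$. $\square$

## F PROOF OF PROPOSITION 7.2

Put $q=\min\{1,\log M/n\}$ and choose $\ell$ with $q/8<2^{-\ell}\le q/4$. In the notation of Section D, with $\alpha=s$, let $h=\theta2^{-\beta\ell/2}\mathbf 1_{\Delta_\ell}(u)$. Use the rank-one kernels with features $\phi_1=\xi_1h/2$ and $\phi_m=\xi_mh$ for $m\ge2$. They satisfy the kernel assumptions by the calculations of Section D. Let $f_t^*=R\phi_1$ for every task, with conditionally independent labels.

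By Markov's inequality, with probability at least $1/2$, at most $\frac12\log M$ common inputs have $u\in\Delta_\ell$. Condition on the values of $u$ and $\xi_1$ in this event. Independently for each $m\ge2$, the signs $\xi_m$ and $\xi_1$ agree on all those inputs with probability at least $M^{-1/2}$. Such an $m$ exists with conditional probability at least $1-e^{-(M-1)/\sqrt M}\ge1/2$. So, with probability at least $1/4$, some $m\ge2$ has $\phi_m/2=\phi_1$ on every common input.

On this event, take a minimizer of (7.1) and write its first components as $b_t\phi_1$. Delete them and add $b_t\phi_m/2$ to the $m$th components. This preserves the norm constraints and has three effects on the objective.

- The first penalty does not increase, by the triangle inequality and the identity $|\phi_m/2|=|\phi_1|$.
- The second penalty decreases by at least $\lambda_2\|b\|_2/2$.
- The logits of task $t$ change only on its two private inputs, by at most $|b_t|$ on each. The loss therefore increases by at most $2\|b\|_1/n\le2\sqrt T\|b\|_2/n$.

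Since $\lambda_2>4\sqrt T/n$, minimality forces $b=0$. By orthogonality, every task then has squared error at least $R^2\|\phi_1\|^2\asymp q^{1/s}$. $\square$
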